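# Tight Bounds on Order-Preserving Padding for Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract—Many private analyses use the positions of records. Their guarantees cover a change at one position, whereas inserting an individual shifts every later record. We study a generic repair: spread at most $N$ records, in order and at secret random positions, over an array larger by a constant factor. We determine, up to a constant factor, the least privacy parameter for insertions and deletions that such a padding can guarantee for all mechanisms that are $\epsilon$-private under changes to one array cell. For $\epsilon\le1$, additive privacy term $\delta\le\epsilon/8$, probability $\beta\le1/4$ of dropping any record, and at least $N$ possible records, it is**

$$\Theta\Big(\epsilon\log^{3/2}\big(2+\min\{N,\tfrac1\epsilon\}\big)+\epsilon\log^2\big(2+\min\{\epsilon N,\ln\tfrac1\delta,\ln\tfrac N\beta\}\big)\Big).$$

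**The upper bound uses positions drawn independently of the data. The lower bound also covers data-dependent paddings. The two exponents are those of history-independent and deterministic list labelling.**

## 1. Introduction

Data usually comes in an order, and private analyses rely on that order in several ways.

- **Query operators.** Languages such as PINQ [13] select records by position, for instance with `Take` and `Skip`.
- **Batches.** Learning algorithms process consecutive batches and charge each record according to the batch that holds it [12].
- **Streams.** Continual release mechanisms aggregate over fixed intervals of positions [8].

The usual privacy arguments assume that when one record changes, the others stay in place. This fails when an individual joins or leaves a sequence. Ebadi, Antignac and Sands [9] turned this failure into an attack on PINQ. They introduced *probabilistic stability* to measure whether randomisation helps, and bounded it for several sampling and partitioning operators.

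This paper asks whether one randomised transformation can repair all positional analyses at once, and at what price. The transformation must keep the records in order. It may put blanks between them, so the analysis must accept blanks.

We determine the price up to a constant factor (Theorem 4.1). Suppose the analysis is $\epsilon$-private for a change to one cell, and the padded analysis must be $\sigma$-private for insertions and deletions. Under the conditions in the abstract, and for large $N$, the answer is as follows.

| Guarantee | Some record is dropped | Order of the optimal $\sigma/\epsilon$ |
|---|---|---|
| pure | never | $\log^{3/2}(2/\epsilon)+\log^2(\epsilon N)$ |
| pure | with probability at most $\beta$ | $\log^{3/2}(2/\epsilon)+(\log\log(N/\beta))^2$ |
| $(\sigma,\delta)$ | never | $\log^{3/2}(2/\epsilon)+(\log\log(1/\delta))^2$ |

The last row does not depend on $N$. Without padding, the ratio can be as large as $N$.

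Section 2 fixes the definitions and Section 3 explains why simpler repairs fall short. Section 4 states the theorem and gives the construction. The lower bounds are proved in Appendices A and B.

## 2. Preliminaries

**Differential Privacy.** A *dataset* is a finite sequence of records. Two datasets are neighbours if one results from inserting one record anywhere in the other. An *array* has a fixed number of cells, each holding a record or a blank. Two arrays are neighbours if they differ in one cell.

**Definition 1** (Differential privacy). *A mechanism $M$ is $(\epsilon,\delta)$-private if, for all neighbours $A,A'$ and events $S$,*
$$\Pr[M(A)\in S]\le e^\epsilon\Pr[M(A')\in S]+\delta .$$

We omit $\delta$ when it is zero. Adapting the terminology of [9], we call privacy on arrays *weak*.

**Padding.** The transformations we study turn datasets into arrays.

**Definition 2** (Padding). *A padding $T$ maps each dataset $D$ of at most $N$ records to a random array of $m$ cells whose non-blank cells, read in order, form a subsequence of $D$. It has* loss $\beta$ *if, for every $D$, that subsequence is all of $D$ with probability at least $1-\beta$. It is* oblivious *if the cells assigned to ranks $1,\dots,N$ are drawn independently of $D$.*

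**Definition 3** (Cost). *A randomised transformation $T$ has cost $(\sigma,\delta)$ at $\epsilon$ if $M\circ T$ is $(\sigma,\delta)$-private for every $\epsilon$-private mechanism $M$ on its output space.*

For $\delta=0$ this is probabilistic stability [9], evaluated at one value of $\epsilon$.

**Smooth Functions.** A positive function $f$ on arrays is *smooth* if $f(A)\le e^\epsilon f(A')$ for all neighbours. For two laws on arrays, write $P\approx_\sigma Q$ if $|\ln \mathbb E_Pf-\ln\mathbb E_Qf|\le\sigma$ for every smooth $f$.

Under a weakly $\epsilon$-private mechanism, the probability of an event is smooth or identically zero. So $T$ has cost $(\sigma,0)$ if $T(D)\approx_\sigma T(D')$ for all neighbours. We use three elementary facts.

- **(F1)** The parameters of $\approx$ add along chains. If an array consists of independent blocks, changing the law of one block within $\approx_\sigma$ changes the law of the array within $\approx_\sigma$. Indeed, averaging out the other blocks leaves a smooth function.
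- **(F2)** Any two laws on $B$ cells satisfy $P\approx_{\epsilon B}Q$. If they can be coupled to differ in $d$ cells in expectation, then $P\approx_\sigma Q$ with $\sigma=\epsilon d\,e^{\epsilon B}$. Indeed, changing one cell changes $f$ by at most $\epsilon\max f\le\epsilon e^{\epsilon B}\min f$.
- **(F3)** If $z$ has density proportional to $e^{-\alpha|z|}$ on $[-\tau,\tau]$, with $\tau\ge2$, then
$$\Pr[|z|>\tau-1]=e^{-\alpha(\tau-1)/2}\,\frac{\sinh(\alpha/2)}{\sinh(\alpha\tau/2)}\le\frac{e^{-\alpha\tau/4}}{\tau}.$$

## 3. Order in PINQ

The attack in [9] rests on the fact that `Take` has stability two: a record inserted at the front pushes another one out. Finer uses of position are worse. If a dataset is cut into $k$ consecutive batches of fixed size, one insertion can replace a record in every batch, which cancels the benefit of parallel composition. With batches of size one, all $N$ cells can change.

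**Random bins.** One can absorb the shift with bins that receive random numbers of records, as in differentially oblivious algorithms [15]. Hiding a bin's load with parameters $(\eta,\delta)$ takes about $\ln(1/\delta)/\eta$ cells, and all of them may change. For an arbitrary mechanism this gives $\sigma=O(\eta+\epsilon\ln(1/\delta)/\eta)$. The best choice of $\eta$ yields $O(\sqrt{\epsilon\ln(1/\delta)})$, which is far from linear in $\epsilon$.

**List labelling.** Data structures for ordered arrays move few records per insertion on average [2], [11]. This is not enough either. An occasional rearrangement of $s$ cells can be weighted by $e^{\epsilon s}$ in a privacy ratio.

**Using a padding.** After padding, PINQ can hold the data as a set of pairs (cell, record). Prefixes, windows and batches of cells become ordinary filters and partitions. A change to one cell alters at most two pairs, so a sound program with total budget $\epsilon/2$ is weakly $\epsilon$-private. The cost of padding is then paid once for the whole program. The positions must be kept secret, like the records.

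## 4. Stable Padding

We address three questions.

1. How small can the cost of a padding be?
2. Does it help to allow $\delta>0$, or a small chance of dropping records?
3. Does it help to choose positions by looking at the records?

Fix $\gamma\in(0,1/2]$. All implicit constants below depend only on $\gamma$. We read $\ln(1/0)$ as $\infty$.

**Theorem 4.1** (Optimal cost of padding). *Let $m$ be a power of two and $\gamma m\le N\le(1-\gamma)m$. Let $0<\epsilon\le1$, $0\le\delta\le\epsilon/8$ and $0\le\beta\le1/4$. Put*
$$U=\min\{N,1/\epsilon\},\qquad V=\min\{\epsilon N,\ \ln(1/\delta),\ \ln(N/\beta)\},$$
$$\sigma^*=\epsilon\big(\log^{3/2}(2+U)+\log^2(2+V)\big).$$

*(a) Some oblivious padding with loss $\beta$ has cost $(O(\sigma^*),\delta)$ at $\epsilon$.*

*(b) If there are at least $N$ possible records, every padding with loss $\beta$ and cost $(\sigma,\delta)$ at $\epsilon$ has $\sigma=\Omega(\sigma^*)$.*

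After two general results on stability, we build the padding in three layers. Inside the construction, blanks may be placed as if they were records, and we call both *entries*.

### 4.1. Two Properties of Probabilistic Stability

The first property extends Theorem 4.1(a) to approximately private mechanisms. It holds for any transformation, so it also gives the approximate version of probabilistic stability left as further work in [9]. The proof uses the folklore purification of a one-bit mechanism by randomised response.

**Proposition 4.2.** *Let $T$ have cost $(\sigma,\delta)$ at $\epsilon$, let $M$ be $(\epsilon,\delta_0)$-private, and put $c=\delta_0/(e^\epsilon-1)$. Then $M\circ T$ is $\big(\sigma,\ (1+2c)\delta+c(e^\sigma-1)\big)$-private.*

*Proof.* Let $f(A)=\Pr[M(A)\in S]$. Both $f+c$ and $1-f+c$ change by a factor of at most $e^\epsilon$ between neighbours. Hence accepting with probability $(f+c)/(1+2c)$ is $\epsilon$-private. Apply Definition 3 to this mechanism and rearrange. □

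In [9], stability is derived from a rule for updating a sample. The second property goes the other way: stability yields an update rule, with relative entropy as a potential. It is an instance of the variational formula of Dupuis and Mao [7].

**Lemma 4.3.** *Let $P,Q$ be laws on a finite metric space with metric $\rho$. Suppose $\ln\mathbb E_Pe^h\le\sigma+\ln\mathbb E_Qe^h$ for all 1-Lipschitz $h$. Then for every law $R$ there is a law $R'$ with*
$$\mathcal W_\rho(R,R')+\mathrm{KL}(R'\|Q)\le\mathrm{KL}(R\|P)+\sigma,$$
*where $\mathcal W_\rho$ is the least expected distance under a coupling.*

*Proof.* By Kantorovich duality and the minimax theorem, the minimum of the left side is
$$\max_h\min_{R'}\big(\mathbb E_Rh-\mathbb E_{R'}h+\mathrm{KL}(R'\|Q)\big)=\max_h\big(\mathbb E_Rh-\ln\mathbb E_Qe^h\big).$$
Now use the hypothesis and the inequality $\mathbb E_Rh-\ln\mathbb E_Pe^h\le\mathrm{KL}(R\|P)$. □

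### 4.2. Small Blocks

On about $1/\epsilon$ cells, (F2) reduces stability to expected movement. The bound we need is essentially that of Bender et al. [2]. We give a short continuous version, which borrows their damped density fluctuations and random rank offset.

**Lemma 4.4.** *Let $B\ge2$ be a power of two. For each $k\le(1-\gamma/2)B$ there is a random order-preserving placement of $k$ entries in $B$ cells, depending only on $k$, with the following property. Neighbouring sequences of such lengths give arrays that can be coupled to differ in $O(\log^{3/2}B)$ cells in expectation.*

*Proof.* Draw $\theta$ uniformly from $(0,\gamma B/4)$ and give entry $i$ the coordinate $i+\theta$. Assign real intervals to the nodes of the binary tree over the cells, starting with $(0,k+\gamma B/4]$ at the root.

Let $\eta=1/(4\sqrt{\log_2B})$. A node with $s$ cells and interval $(A,A+x]$ has *density* $p=x/s$. It splits its interval between its children at a point $X$ uniform on $[c-a,c+a]$, where
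$$c=A+x/2,\qquad a=\eta x(1-p).$$
The children's values of $1-p$ are $(1-p)(1\pm2\eta p\xi)$ for some $|\xi|\le1$. All densities remain in $(0,1)$, so the interval of a single cell contains at most one coordinate. This defines the placement.

The average of $1/(1-p)$ over a level grows by a factor of at most $1/(1-4\eta^2)$ per level. It starts at no more than $4/\gamma$, so it is always at most $6/\gamma$.

Insert an entry at rank $r$. Use the same $\theta$ in both runs and put $t=r-1+\theta$. We descend the tree, maintaining a node whose intervals in the two runs are $(A,A+x]\ni t$ and $(A,A+x+1]$.

At this node, couple the split points maximally so that $X^+=X+\mathbf 1[X\ge t]$. On success, one child has identical contents in the two runs, up to a shift of coordinates, and we couple its subtree identically. We continue in the other child. On failure, we stop and count all $s$ cells of the node. Failure occurs before a leaf is reached, because densities are below one.

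The half-widths of the two splits differ by at most $1/4$. Thus $X^+$ and $X+\mathbf 1[X\ge t]$ both have density at least $1/(2a+1/2)$ on $[c-a+1,c+a]\setminus[t,t+1)$. The failure probability is therefore at most $2/a$.

The tree of the first run is independent of $\theta$. Given that tree, a node contains $t$ with probability at most $4x/(\gamma B)$. The expected number of differing cells is at most
$$\mathbb E\sum_{\text{nodes}}\frac{4x}{\gamma B}\cdot\frac{2s}{\eta x(1-p)}\le\frac{48\log_2B}{\gamma^2\eta}.\qquad\square$$

### 4.3. Large Blocks

On larger arrays a smooth function can favour very unlikely placements. We make imbalances unlikely enough to withstand this.

Let $D^+$ be $D$ with an entry inserted at rank $r$. A cut after $K$ entries of $D$ *matches* a cut after $K^+$ entries of $D^+$ if $K^+=K\le r-1$ or $K^+=K+1\ge r$. If all cuts match, corresponding pieces agree apart from the new entry. An *edit* is one insertion or deletion in one piece.

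**Lemma 4.5.** *For every power of two $W$ there is an oblivious padding $T$ on $W$ cells that places the first $\lfloor(1-\gamma)W\rfloor$ records of a dataset of any length, drops the rest, and satisfies $T(D)\approx_{\sigma_1}T(D^+)$ for all neighbours, where*
$$\sigma_1=O\big(\epsilon\log^{3/2}(2+\min\{W,1/\epsilon\})+\epsilon\log^2(2+\epsilon W)\big).$$

*Proof.* Assume $W\ge2$ and write $n+1=\lfloor(1-\gamma)W\rfloor$. Truncate the dataset, or extend it with blanks, to $n+1$ entries. Neighbours then have a common subsequence of length $n$. By (F1), it suffices to define placements of $n$ and $n+1$ entries and compare them under one insertion.

Let $L=\log_2(2+\epsilon W)$, and let $B$ be the least power of two that is at least $\max\{1/\epsilon,64L/\gamma\}$. Either $\epsilon B<2$ or $B=O(L)$. By Lemma 4.4 and (F2), one edit in a block of $\min\{B,W\}$ cells changes its law within $\approx_{\sigma_0}$, where
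$$\sigma_0=O\big(\epsilon\log^{3/2}(2+\min\{W,1/\epsilon\})+\epsilon L\big).$$
This settles the case $W\le B$. Assume $W>B$.

*Construction.* Divide the array into blocks of $B$ cells. We choose real boundaries $X_0<\dots<X_{W/B}$, where $X_0=0$ and $X_{W/B}$ is the number of entries.

The binary tree over the blocks has at most $L$ levels of internal nodes. A node $v$ with $s$ cells sets its middle boundary to the average of its outer boundaries plus $z_v$. The $z_v$ are independent, with density proportional to $e^{-\alpha|z|}$ on $[-\tau_s,\tau_s]$, where
$$\tau_s=\frac{\gamma s}{8L},\qquad\alpha=\frac{32\epsilon L}{\gamma}.$$
Block $j$ receives the ranks in $(\lfloor X_{j-1}\rfloor,\lfloor X_j\rfloor]$ and places them by Lemma 4.4, with independent randomness.

Each level changes the density by at most $\gamma/(4L)$. Hence
$$B/3\le X_j-X_{j-1}\le(1-3\gamma/4)B,$$
and Lemma 4.4 applies to every block, even after three edits.

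*Shifting the boundaries.* Fix a smooth $f$. Let $F(X)$ and $F^+(X)$ be its expectations given the boundaries, for the shorter and longer sequence respectively.

Choose an interval of length $B/4$ in $[0,n]$ that contains $r-1$. Let $\varphi$ be $0$ to its left, $1$ to its right, and linear on it. Define $\Psi(X)_j=X_j+\varphi(X_j)$. Call a node *touched* if the open interval between its outer boundaries meets the interior of this ramp.

At most one boundary lies in the interior of the ramp. This has three consequences.

- The Jacobian of $\Psi$ lies in $[1,1+4/B]$.
- At most two nodes per level are touched. Only their $z_v$ change, each by at most $1$.
- All cuts match except possibly one, which is off by one. The block contents therefore differ by at most three edits.

Call $X$ *good* if $|z_v|\le\tau_s-1$ at all touched nodes. For good $X$, the point $\Psi(X)$ is in the support for $n+1$ entries. The two probability densities have the same normalising constant, so they differ by a factor of at most $e^{2\alpha L}$. Also, $F(X)$ and $F^+(\Psi(X))$ differ by a factor of at most $e^{3\sigma_0}$. Changing variables gives
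$$\mathbb E[F\,\mathbf 1_{\rm good}]\le e^{2\alpha L+3\sigma_0}\,\mathbb EF^+.\tag{1}$$

*The remaining boundaries.* Reweight the law of $X$ by $F$. Whether $v$ is touched depends only on its ancestors. With all other variables fixed, changing $z_v$ affects only the $s$ cells below $v$, so it changes $F$ by a factor of at most $e^{\epsilon s}$.

Since $\alpha\tau_s/4=\epsilon s$, (F3) bounds the reweighted conditional probability of $|z_v|>\tau_s-1$ by $1/\tau_s$. Summing over touched nodes,
$$\frac{\mathbb E[F\,\mathbf 1_{\rm not\ good}]}{\mathbb EF}\le\sum_{s=2B,4B,\dots}\frac2{\tau_s}\le\frac{16L}{\gamma B}\le\min\Big\{\frac14,\frac{16\epsilon L}\gamma\Big\}.$$
With (1), this gives $\ln(\mathbb EF/\mathbb EF^+)=O(\epsilon L^2+\sigma_0)$.

The inverse of $\Psi$ subtracts a ramp of length $B/4+1\le B/3$. The same argument therefore bounds the reverse ratio, with an extra Jacobian factor $1+4/B\le e^{4\epsilon}$. □

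### 4.4. The Whole Array

When $\delta$ or $\beta$ is positive, the tree can stop at about $V/\epsilon$ cells. Above that size we use random loads, as in [15].

*Proof of Theorem 4.1(a).* Let $W$ be the least power of two that is at least $64(1+V)/(\gamma\epsilon)$. If $W\ge m$, then $\epsilon m=O(1+V)$ and Lemma 4.5 on all $m$ cells suffices. This includes the case $V=\epsilon N$.

Otherwise divide the array into blocks of $W$ cells and put $\tau=\gamma W/8$. Draw independent $z_j$ with density proportional to $e^{-\epsilon|z|}$. If $V=\ln(1/\delta)$, restrict them to $[-\tau,\tau]$. If not, then $V=\ln(N/\beta)$ and we leave them unrestricted. Set
$$X_0=0,\qquad X_j=X_{j-1}+(1-3\gamma/4)W+z_j,\qquad K_j=\Big\lfloor\max_{i\le j}X_i\Big\rfloor .$$
Block $j$ receives the ranks in $(K_{j-1},K_j]$. It pads them independently by Lemma 4.5, with $\gamma/2$ in place of $\gamma$.

*Loss.* If all $|z_j|\le\tau$, no block overflows and $K_{m/W}\ge N$. This always holds in the restricted case. In the unrestricted case it fails with probability at most $(m/W)e^{-\epsilon\tau}\le Ne^{-V}=\beta$.

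*Privacy.* Consider an insertion at rank $r$, and let $J$ be the first index with $X_J>r-1$. If there is none, the two datasets give the same block contents. Otherwise define a map that fixes $X_j$ for $j<J$, adds $\min\{1,\epsilon(X_J-r+1)\}$ to $X_J$, and adds $1$ to all later $X_j$.

This map is a bijection on the real paths with a given $J$, and its Jacobian lies in $[1,1+\epsilon]$. It changes only $z_J$ and $z_{J+1}$, by at most $1$ in total.

The cuts before $J$ match. From $J$ on, the new cuts equal $K_j+1$ and match, except possibly for an initial run at which old and new cuts both equal $K_J$. That exception only moves the entry of rank $K_J+1$ in $D^+$ to a later block, or past the last cut. So the block contents differ by at most three edits.

In the unrestricted case, changing variables gives $T(D)\approx_{3\sigma_1+2\epsilon}T(D^+)$.

In the restricted case, the map and its inverse stay in the support unless $|z_J|$ or $|z_{J+1}|$ exceeds $\tau-1$. All steps lie in $[W/2,W]$. Hence $J$ and $J+1$ are among the at most five indices $j$ with $|X_{j-1}-r+1|\le W$, a condition independent of $z_j$. By (F3), the exceptional event has probability at most $5e^{-\epsilon\tau/4}/\tau\le\delta$. Changing variables outside it gives cost $(3\sigma_1+2\epsilon,\delta)$.

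In both cases $\sigma_1=O(\sigma^*)$. □

### 4.5. Limits of Padding

The two terms of $\sigma^*$ have different causes. In both propositions below, $T$ is any padding satisfying the hypotheses of Theorem 4.1(b).

**Proposition 4.6.** $\sigma=\Omega\big(\epsilon\log^{3/2}(2+U)\big)$.

The density of a placement cannot fluctuate much at every scale, and where it fluctuates little, an insertion must move many records. The proof is in Appendix A.

**Proposition 4.7.** *There is a constant $C$ such that $V\ge C\ln(2/\epsilon)$ implies $\sigma=\Omega(\epsilon\log^2V)$.*

Here Lemma 4.3 turns the padding into an update rule that withstands an adversary who pays for each bit it observes. A coarse view of the array is cheap, and it suffices to run the adversary for deterministic list labelling. The proof is in Appendix B.

*Proof of Theorem 4.1(b).* If $V\ge C\ln(2/\epsilon)$, combine the two propositions. Otherwise, either $N\le1/\epsilon$ and $V\le1$, or $U=1/\epsilon$ and $V<C\ln(2U)$. In both cases the second term of $\sigma^*$ is at most a constant times the first. □

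## 5. Related Work

Probabilistic stability comes from [9]. Balle et al. [1] analyse subsampling through couplings, and the relation $\approx$ is a form of the multiplicative Kantorovich distance of Chatzikokolakis et al. [6].

Casacuberta et al. [5] identify further sensitivity errors caused by ordering. One of their remedies is a random permutation, which discards the order. Zhou et al. [15] use random bin loads to obtain differential obliviousness under edit distance. Feldman et al. [10] use dummy records to mask batch sizes. These last two works operate on bins or batches, while our mechanisms may depend on the cell of every record.

For list labelling in linear space, the optimal deterministic cost per insertion is $\Theta(\log^2n)$ [4], [11]. The optimal history-independent cost is $\Theta(\log^{3/2}n)$ [2]. Lemma 4.4 and Appendix A.2 adapt ideas of [2], and Lemma B.1 is a recursive form of the adversary of Bulánek, Koucký and Saks [4]. Laplace noise on the splits of a binary tree is familiar from private query release [14].

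The new steps are the control of every smooth reweighting in Lemma 4.5, the pure guarantee with small loss, and the reduction in Appendix B. That reduction needs its observations, because against an adversary who sees nothing, randomised list labelling costs only $\log n\,(\log\log n)^{O(1)}$ [3].

## 6. Conclusion

One data-independent padding gives privacy under insertions and deletions to every weakly private mechanism that accepts blanks. In the range of Theorem 4.1 its cost is optimal up to a constant factor, and for $\delta>0$ the cost is bounded independently of the size of the data.

The lower bound concerns paddings that serve all mechanisms, so a particular task may have a cheaper dedicated solution. We have not optimised the constants or their dependence on $\gamma$, and the construction assumes exact real arithmetic. Both points need further work before use in a system such as PINQ.

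## Appendix A

### A.1. From Paddings to Position Vectors

Let $T$ be as in Theorem 4.1(b). Compare the empty dataset with $(x)$, using randomised response on whether the array contains $x$. This gives
$$e^\sigma\ge1+\tfrac34(e^\epsilon-1)-\delta(1+e^\epsilon)\ge1+\epsilon/4 .$$
Hence $\sigma\ge\epsilon/5$, and it suffices to prove the lower bounds for $\sigma'=\sigma+2\epsilon$.

Give $T$ a uniformly random sequence of $n$ distinct records from a fixed set of size $N$. Let $P_n$ be the law of their positions $\lambda\in(\{1,\dots,m\}\cup\{\infty\})^n$, where $\infty$ means dropped. Let $P_{n+1}^{(r)}$ be the law obtained from $P_{n+1}$ by deleting coordinate $r$. Write $d$ for Hamming distance and put
$$\Delta=\ln(\epsilon/\delta)>2,\qquad\rho=\min\{\epsilon d/2,\ \Delta\}.$$
We claim that for $n<N$, every $r$, and every $h$ that is 1-Lipschitz for $\rho$,
$$\Big|\ln\mathbb E_{P_n}e^h-\ln\mathbb E_{P_{n+1}^{(r)}}e^h\Big|\le\sigma'.\tag{2}$$

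Fix neighbours $D,D^+$. Consider the mechanism that finds the first cell holding each record of $D$ and accepts with probability $f=\frac12e^{h-\max h}$. Changing one cell changes at most two positions, so $f$ is smooth. Since $f\le1/2$, so is $1-f$. The mechanism is thus weakly $\epsilon$-private.

We also have $\delta\le2\epsilon f$. The acceptance probabilities on $T(D)$ and $T(D^+)$ therefore differ by a factor of at most $e^\sigma+2\epsilon\le e^{\sigma'}$. Averaging over $D^+$ proves (2).

### A.2. Proof of Proposition 4.6

We may assume that $U$ exceeds a large constant. Call the powers of two in $[U^{1/4},U^{1/2}]$ *scales*. There are $\ell=\Theta(\log U)$ of them.

*Few records move.* Apply (2) to $h=\ln(1+g)$, where $g$ takes values in $[0,1]$ and is 1-Lipschitz for $\min\{\epsilon d/2,1\}$. The two expectations of $g$ differ by at most $2\sigma'$. By Kantorovich duality and the triangle inequality, $P_N^{(N)}$ and $P_N^{(r)}$ have a coupling with $\mathbb E\min\{\epsilon d/2,1\}\le4\sigma'$.

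Let $p(r,i)$ be the probability that coordinate $i$ differs in this coupling. Its sum over any set of at most $2/\epsilon$ indices is at most $8\sigma'/\epsilon$. For each scale $s$ define
$$A_s=\frac1N\sum_r\ \sum_{i:\ s/4\le|i-r|\le2s}p(r,i).$$
Each pair $(r,i)$ occurs for at most four scales, so
$$\sum_sA_s\le32\sigma'/\epsilon.\tag{3}$$

*Most scales are nearly even.* Draw $\lambda\sim P_N$ and an independent uniform integer $a\in(N/4,3N/4]$. For this step, condition on no record being dropped. Put
$$G_s=\mathbb E\ln\frac{\lambda_{a+s}-\lambda_a}{s},\qquad\theta_s=\frac{\lambda_{a+s}-2\lambda_a+\lambda_{a-s}}{\lambda_{a+s}-\lambda_{a-s}}.$$
Since $\mathbb E(\lambda_{a+s}-\lambda_a)\le3sm/N$, Jensen's inequality gives $0\le G_s\le\ln(3/\gamma)$. For $x,y>0$,
$$\ln\frac{x+y}2-\frac{\ln x+\ln y}2\ge\frac12\Big(\frac{y-x}{y+x}\Big)^2.$$
Replacing $a$ by $a-s$ changes each expected logarithm by $O(s\ln m/N)$. Hence
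$$\tfrac12\mathbb E\theta_s^2\le G_{2s}-G_s+O(s\ln m/N).$$
The sum over scales is $O(1)$, so at least half of them have $\mathbb E\theta_s^2=O(1/\ell)$.

*An even scale forces movement.* Fix such a scale and remove the conditioning. Write $Y_t=\lambda_{a+s+t}-2\lambda_a+\lambda_{a-s}$. Apply Markov's inequality to $\theta_s^2$ and to $\lambda_{a+s}-\lambda_{a-s}$. Since $\beta\le1/4$, there is a positive integer $u=O(s/\sqrt\ell)$, with $u\le s$, such that with probability at least $2/3$ nothing is dropped and $|Y_0|<u/2$. On that event, $Y_u\ge Y_0+u>u/2$.

Let $\pi_t$ be the probability that the three positions in $Y_t$ are finite and $Y_t<u/2$. We have shown that $\pi_0-\pi_u\ge1/3$.

For $r\in(a+s/4,a+3s/4]$, deleting coordinate $r$ turns the triple defining $Y_t$ into the triple defining $Y_{t+1}$. Averaging over $a$ and such $r$ gives, for $0\le t<u$,
$$\pi_t-\pi_{t+1}\le\mathbb E_{a,r}\big[p(r,a-s)+p(r,a)+p(r,a+s+t)\big]\le18A_s/s.$$
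The last step holds because there are at least $Ns/6$ pairs $(a,r)$, and all three indices are at distance between $s/4$ and $2s$ from $r$.

Thus $A_s\ge s/(54u)=\Omega(\sqrt\ell)$ for half of the scales. By (3), $\sigma'=\Omega(\epsilon\ell^{3/2})$. □

## Appendix B

### B.1. A Labelling Game

Finitely many ordered *items* occupy increasing integer *sites*. In each step, the adversary picks an item, the *anchor*, and a new item is inserted directly after it. The opponent gives the new item a site and may relocate old items to different sites, preserving the order. The relocated items and the new item must be consecutive in the order.

The *busy interval* of a step is the smallest interval containing the old and new sites of the anchor, the new item and the relocated items. Every old item in it, except possibly the anchor, is relocated.

Fix $0<\kappa\le1/200$. For an interval $I$ of $|I|$ sites holding $w(I)$ items, define its *quality*
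$$q(I)=\ln|I|+\frac1\kappa\ln\frac{w(I)}{|I|}\ \le\ \ln|I|.$$
An occupied interval $S$ is *balanced* if no subinterval has higher quality. A subinterval $I$ of relative length $x$ then has $w(I)\le x^{1-\kappa}w(S)\le(x+\kappa)w(S)$. Applying this to the two parts of the complement of $I$, and to one occupied site, gives
$$w(I)\ge(x-2\kappa)\,w(S),\qquad w(S)\ge|S|^{1-\kappa}.\tag{4}$$
Put $g(y)=\ln(1+y)/(2\kappa)$.

**Lemma B.1** (after [4]). *Let $S$ be balanced, with quality $q_0$ and $w_0$ items. The adversary has a strategy that picks anchors in $S$ and stops after the first step whose busy interval is not contained in $S$. It needs to know only the initial contents of $S$ and the steps before the last. A play lasts $t\le|S|$ steps, and the number of relocations from sites of $S$ is at least*
$$\frac{10^{-4}}\kappa\sum_{i=0}^{t-1}\Big(q_0-2\ln\frac1\kappa+g(i/w_0)\Big).\tag{5}$$
*If $|S|>\kappa^{-2}$, this number is also at least $w_0/10$.*

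*Proof.* After $i<t$ steps, $S$ holds $w_0+i$ items and has quality $q_0+2g(i/w_0)\le\ln|S|$. This shows that $t\le|S|$. If $|S|\le\kappa^{-2}$, it also shows that (5) is at most zero, so any strategy works.

For larger $S$, we use induction on $|S|$ plus the number of empty sites in $S$. By (4), $w_0\ge1/\kappa$. Let the *working interval* $I$ be $S$ without $\lfloor|S|/3\rfloor$ sites at each end. Each removed end holds at least $w_0/5$ items.

The adversary proceeds in rounds. It picks a subinterval $S'\subseteq I$ of maximum quality, which is balanced, and plays the strategy for $S'$. Induction applies, since $S'$ is shorter than $S$ or has fewer empty sites than $S$ had initially. If the last busy interval leaves $S$, the play ends. Otherwise that interval is added to $I$.

Items in the part of a last busy interval that lies in $S\setminus I$ are relocated, and the bound for $S'$ does not count them. Call these relocations *extra*. Once there have been $w_0/10$ extra relocations, the adversary sets $I=S$ for all later rounds. If the play ends before this switch, one removed end has been covered entirely. So there are always at least $w_0/10$ extra relocations.

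Consider a round that starts after $i$ steps, and its step numbered $j\ge0$. Put $y=(i+j)/w_0$. Apart from the common term $-2\ln(1/\kappa)$, induction supplies $q(S')+g(j/w(S'))$ for this step, where $q(S')$ and $w(S')$ are taken at the start of the round. The bound (5) asks for $q_0+g(y)$.

*After the switch,* we have $q(S')\ge q_0+2g(i/w_0)$ and $w(S')\le w_0+i$. The supply is at least $q_0+g(y)$, because $g(i/w_0)+g(j/(w_0+i))=g(y)$.

*Before the switch,* $I$ contains all earlier busy intervals. It thus holds its original items and the $i$ new ones. Its relative length $x$ is at least $1/3$, so (4) gives $w(I)\ge x(1-6\kappa)(w_0+i)$. Hence
$$q(S')\ge q(I)\ge q_0+2g(i/w_0)-8 .$$
At least $0.3w_0$ items remain in $S\setminus I$, so $w(S')\le0.7w_0+i$. Since $2g(i/w_0)\ge g(i/(0.7w_0))$, the supply is at least $q_0-8+g(y/0.7)$.

The difference $g(y/0.7)-g(y)$ is nonnegative and increasing, and it is at least $8$ at $y=100\kappa$. So there is a shortfall in at most $100\kappa w_0+1\le101\kappa w_0$ steps, and it is at most $8$ in each. The total shortfall in (5) is at most $0.0808\,w_0$, which the extra relocations cover. □

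### B.2. An Observer Who Pays for Information

An *observer* faces a hidden vector drawn from $P_{n_0}$. It takes a bounded number of actions, each determined by the messages received so far. An action either inserts a record at a chosen rank, keeping the total at most $N$, or requests a message. A message is a function of all position vectors so far, written in a prefix-free binary code.

Let $\mathrm{Ins}$ be the number of insertions and $\mathrm{Len}$ the total message length. Let $\mathrm{Mov}$ be the sum, over insertions, of the $\rho$-distance between the old records' positions before and after.

**Lemma B.2.** *The insertions can be carried out so that*
$$\mathbb E\,\mathrm{Mov}+\mathbb E\,\mathrm{KL}(R\|P_n)\le\mathbb E[\sigma'\,\mathrm{Ins}+\mathrm{Len}],\tag{6}$$
*where $n$ is the final number of records and $R$ is the law of the final vector given the messages. Every vector lies in the support of the corresponding $P_n$.*

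*Proof.* Track the potential $\mathrm{KL}(R\|P_n)$ for the current conditional law $R$. It starts at zero.

A message raises its expectation by the conditional mutual information between the message and the current vector. This is at most the expected length of the message.

For an insertion at rank $r$, apply Lemma 4.3 to (2) and move the old records by the resulting coupling. Draw the new position from its conditional law under $P_{n+1}$, which leaves the relative entropy unchanged. The expected movement plus the increase in potential is at most $\sigma'$.

Summing over actions gives (6). The potential stays finite, which gives the claim on supports. □

### B.3. Proof of Proposition 4.7

*Parameters.* Put
$$k=\lfloor V^{1/10}\rfloor,\qquad b=\lceil C_1\ln k/\epsilon\rceil,\qquad C_0=\lceil145/\gamma\rceil,$$
$$n_0=\lceil N/2\rceil,\qquad n_1=3bk(1+C_0),\qquad n_2=n_1+2k^8/\epsilon .$$
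The constant $C_1$ is chosen below, and $C$ is then taken large. Thus $k$ is large, $n_1\le N/8$, and $\Delta\ge V/2>\max\{k^8,\epsilon n_1\}$. Suppose for contradiction that $\sigma'\le c\,\epsilon\ln^2k$ for a small constant $c>0$.

*Choosing a window.* For an integer $a\in[0,N/4]$, call a starting vector *suitable* if nothing is dropped and $\lambda_{a+3bk}-\lambda_{a+1}\le144bk/\gamma$. Let $E_n$ be the event that at most $n_2$ records are dropped and at least one of them has rank in $(a,a+n_1]$.

Average over $a$. The span above, counted as zero when a record is dropped, has mean at most $12bk/\gamma$. The sum of $P_n(E_n)$ over $n_0\le n\le n_0+n_1$ has mean at most
$$4(n_1+1)n_1n_2\,\beta/N\le(k/\epsilon)^{O(1)}e^{-V}\le\tfrac13e^{-V/2}.$$
By Markov's inequality, some $a$ makes both quantities at most three times these bounds. Fix it. Then the start is suitable with probability at least $1/2$, and $P_n(E_n)\le e^{-V/2}$ for all these $n$.

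*The coarse view.* Divide the ranks $a+1,\dots,a+3bk$ into $k$ groups of $3b$ consecutive records. These groups are the items of the game, and inserting an item means inserting a group of $3b$ records.

Let $o$ be the initial value of $\lambda_{a+1}$. The *fresh site* of a group is the least integer $j$ such that $o+jb$ lies strictly between the current positions of its records numbered $b$ and $2b+1$. If no record of any group is dropped, fresh sites exist and increase strictly along the groups.

Each group starts at its fresh site. After inserting a group, give it its fresh site. Then proceed to the right: while the next group's site is at most its predecessor's, relocate it to its fresh site. Proceed symmetrically to the left. This is a legal step of the game.

When a group is relocated, all its records lie on one side of the position represented by its old site. When that site was assigned, at least $b$ of them lay on the other side. Each relocation therefore accounts for $b$ changes of position, and no change is counted twice.

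There will be at most $C_0k$ steps, so the groups contain at most $n_1$ records. As $\epsilon n_1<\Delta$, the cap in $\rho$ does not affect these changes. If $Z$ is the number of relocations, then
$$\mathrm{Mov}\ge\epsilon bZ/2.\tag{7}$$

*The observer.* It first asks whether the start is suitable, and stops if not. Otherwise the $k$ items lie in an interval of at most $C_0k$ sites. With $\kappa=2\ln C_0/\ln k$, this interval has quality at least $\frac12\ln k$.

Let $S$ be a subinterval of maximum quality. It is balanced and has at least $\sqrt k>\kappa^{-2}$ sites. By (4), its number of items $w_0$ is at least $k^{1/4}$.

The observer asks for $S$ and its contents, then plays Lemma B.1. After inserting each group it requests one message, of one of three kinds.

- If a record of some group is now dropped, the message says so and the run *aborts*.
- Otherwise, if the busy interval leaves $S$, the message says so and the run is *complete*.
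- Otherwise, the message describes the step and the play continues.

Every run has $O(k)$ steps and messages of $O(k\log k)$ bits each. For large $k$,
$$\sigma'\,\mathrm{Ins}+\mathrm{Len}\le k^3.\tag{8}$$

*Aborts are rare.* By (6) and (8), $\mathrm{Mov}>k^8$ has probability at most $k^{-5}$. If $\mathrm{Mov}\le k^8<\Delta$, the cap is never reached, so at most $n_2$ records are dropped. An abort then puts the final vector in $E_n$.

By data processing, $R(E_n)\ln(1/P_n(E_n))\le\mathrm{KL}(R\|P_n)+\ln2$. With (6) and (8), this gives
$$\Pr[\text{abort}]\le k^{-5}+\frac{k^3+1}{V/2}\le2k^{-5}.$$

*Complete runs are expensive.* In a complete run of $t$ steps, Lemma B.1 gives $Z=\Omega(t\ln^2k)$ and $Z\ge w_0/10$. The messages have total length
$$O\big((w_0+t+Z)\log k\big)=O(Z\log k),$$
with a constant independent of $C_1$. Choose $C_1$ so that $\mathrm{Len}+Z\le\epsilon bZ/4$. Since $\mathrm{Ins}=3bt$, a small enough $c$ gives $\sigma'\,\mathrm{Ins}\le\epsilon bZ/4$. By (7),
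$$\mathrm{Mov}-\sigma'\,\mathrm{Ins}-\mathrm{Len}\ge Z\ge k^{1/4}/10 .$$

The left side is at least $-1$ after an unsuitable start, and at least $-k^3$ after an abort. Its expectation is therefore at least
$$\Big(\frac12-2k^{-5}\Big)\frac{k^{1/4}}{10}-1-2k^{-2},$$
which is positive for large $k$. This contradicts (6). Hence $\sigma'>c\,\epsilon\ln^2k=\Omega(\epsilon\log^2V)$. □
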